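\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\blk}{blk}

\title{{\Large\bfseries Precision Replaces Dimension:\\ A Near-Optimal Margin Trade-off in Top-$k$ Retrieval}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval models and attention heads select items by comparing inner products. To select every set of $k$ out of $n$ items, $2k$ dimensions suffice if the score gap may be as small as $n^{-\Theta(k)}$, while $\Theta(k\log(n/k))$ dimensions are needed at the largest possible gap. The dimension needed between these extremes has remained open. We determine it for every margin $\gamma\le 1/(4\sqrt k)$, up to a factor that is polylogarithmic in $k$ and independent of $n$ and $\gamma$. The answer is $k+k\log(n/k)/\log(1/\gamma)$, so the known lower bounds are nearly tight throughout this range. In particular, $O(k\log^8k)$ dimensions give margin $1/n$ for arbitrarily large $n$, where earlier constructions need about $k^2$. The proof constructs a gated linear recurrence that reuses the same coordinates at all scales of a binary tree. As a consequence, we determine to the same accuracy the head dimension that softmax attention needs in order to average over arbitrary $k$-sets at a given numerical precision.
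\end{abstract}

\section{Introduction}

Inner products between learned vectors are the selection mechanism of dense retrieval \cite{karpukhin} and of attention \cite{vaswani}. A basic measure of its capacity is the dimension in which $n$ items can be embedded so that every set of at most $k$ items is the top-scoring set of some query. Scores are computed with finite precision and from imperfect queries, so the selected items must also beat the others by a margin $\gamma$, measured for vectors of norm at most one.

Weller et al.\ \cite{weller} proved by sphere packing that the dimension must be at least of order $k\log(n/k)/\log(1/\gamma)$, and proposed this as a limitation of single-vector retrieval. Upper bounds are well understood at the two ends of the range of margins. With no margin requirement, the moment curve \cite{gale} gives dimension $2k$, as emphasized by Wang et al.\ \cite{wang}, but its margin decays like $n^{-\Theta(k)}$. The largest feasible margin has order $k^{-1/2}$. At that scale Wang et al.\ obtained dimension $O(k^2\log n)$, and Bangachev et al.\ \cite{bangachev} showed that $\Theta(k\log(n/k))$ is the correct order. The same two ends appear in the work of Sanford, Hsu and Telgarsky \cite{sanford} on sparse averaging by attention, which uses dimension $O(k\log n)$ at low precision and $O(k)$ at infinite precision.

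Between the two ends, the bounds are far apart. Consider a margin $n^{-O(1)}$, which corresponds to the usual model of $O(\log n)$-bit arithmetic. Here the lower bound has order $k$. One can hash the items several times and place each hash value on its own moment curve, in the manner of Kalai and Wigderson \cite{kw}. This divides the exponent of the margin only by the number of repetitions, so it needs about $k^2$ dimensions. Bangachev et al.\ \cite{bangachev} give further constructions below dimension $k\log(n/k)$. To our knowledge, no known construction reaches margin $n^{-O(1)}$ for all $n$ in dimension $o(k^2)$.

We close this gap up to logarithmic factors in $k$, for all margins at once. The contributions are as follows:
\begin{itemize}
\item We construct a gated encoder of dimension $O(k\log^4k)$ with margin $n^{-O(\log^4k)}$. The exponent is polylogarithmic in $k$, whereas for the moment curve it is linear.
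\item We prove that the least dimension at margin $\gamma$ equals $k+k\log(n/k)/\log(1/\gamma)$ up to a factor $O(\log^8k)$.
\item We show that a softmax head with $P$-bit keys and queries can average over every $k$-set in dimension $k+k\log(n/k)/P$, up to the same factor, and that this is necessary.
\end{itemize}

\paragraph{Implication for embedding size.}
For sparse selection, bits of precision can be exchanged for coordinates at nearly the information-theoretic rate, until about $k$ coordinates remain. In particular, no geometric argument can improve the known lower bounds by more than a polylogarithmic factor in $k$.

The proof uses several established ideas. The link between top-$k$ selection and recovery of nonnegative sparse vectors is due to Donoho and Tanner \cite{dt}. Reusing coordinates across well-separated scales goes back to Assouad \cite{assouad}. Our induction follows heavy paths \cite{st} and maintains an invariant cone, as in hyperbolic dynamics \cite{kh}. The new ingredient is a recurrence for which such a cone exists with few gaps between its decay rates.

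\section{Preliminaries}

\subsection{Notations}

\paragraph{Linear algebra.}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ have their usual meanings. The $p$-th coordinate of $z$ is $z(p)$. The vector $z|_L$ agrees with $z$ on $L$ and is zero elsewhere. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $k\ge2$ and $\ell=\lceil\log k\rceil$.

\paragraph{Sparse recovery.}
We use two standard null space properties. The first follows from \cite[Theorems 9.2 and 6.13]{fr} with restricted isometry constant $1/4$.

\begin{fact}[Random signs]\label{fact:signs}
There is an absolute constant $C_0\ge 1$ with the following property. Let $2\le 2s\le N$, $0<\rho<1$ and $m\ge C_0(s\log(N/s)+\log(2/\rho))$. Let $\Phi$ be an $m\times N$ matrix of independent uniform signs. With probability at least $1-\rho$, all $\xi\in\R^N$ and all sets $S$ with $|S|\le s$ satisfy
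\begin{equation}\label{eq:nsp}
\|\xi|_S\|_1\le\tfrac12\|\xi|_{S^c}\|_1+2\sqrt{s/m}\,\|\Phi\xi\|_2 .
\end{equation}
\end{fact}

For a map $h$ on $[n]$ and $\nu\in\R^n$, define $h\nu$ by $(h\nu)(x)=\sum_{i:h(i)=x}\nu(i)$. The second fact is due to Berinde et al.\ \cite{berinde}; see \cite[Theorem 13.11]{fr}.

\begin{fact}[Expanders]\label{fact:exp}
Let $h_1,\dots,h_r$ be maps on $[n]$ with $\sum_j|h_j(X)|\ge\frac78r|X|$ whenever $|X|\le2k$. Then all $\nu\in\R^n$ and all sets $S$ with $|S|\le k$ satisfy
\[
\|\nu|_S\|_1\le\tfrac12\|\nu|_{S^c}\|_1+\frac2r\sum_{j=1}^r\|h_j\nu\|_1 .
\]
\end{fact}

\subsection{Problem Setup and Formulation}\label{sec:setup}

\paragraph{Top-$k$ embeddings.}
Let $n\ge2k$. Vectors $\vv_1,\dots,\vv_n$ in the Euclidean unit ball of $\R^d$ form a \emph{top-$k$ embedding with margin $\gamma$} if, for every $S\subset[n]$ with $1\le|S|\le k$, some query $\qq_S$ in the unit ball satisfies
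\[
\langle\qq_S,\vv_i\rangle\ge\langle\qq_S,\vv_j\rangle+\gamma\qquad\text{for all }i\in S,\ j\notin S .
\]
The least such $d$ is denoted by $d(n,k,\gamma)$. It is the robust minimal embeddable dimension of \cite{wang}. We call the embedding \emph{level} if $\qq_S$ can also be chosen to give all members of $S$ the same score.

\paragraph{Signed combinations.}
Call $\nu\in\R^n$ \emph{admissible for $S$} if it is nonnegative outside $S$, $\|\nu|_{S^c}\|_1=1$ and $\sum_i\nu(i)=0$. Such a vector has at most $k$ negative entries, and $\|\nu|_S\|_1\ge1$. The sums $\sum_i\nu(i)\vv_i$ are exactly the differences between a point of the convex hull of $\{\vv_j:j\notin S\}$ and a point of the affine hull of $\{\vv_i:i\in S\}$. A shortest segment between these two sets is normal to the affine hull and gives a separating direction. Hence the embedding is level with margin $\gamma$ provided that
\begin{equation}\label{eq:dual}
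\Bigl\|\sum_i\nu(i)\vv_i\Bigr\|_2\ge\gamma\qquad\text{for every $S$ and every $\nu$ admissible for $S$.}
\end{equation}

\paragraph{Gated encoders.}
We encode a string $x\in\{0,1\}^T$ by
\begin{equation}\label{eq:F}
F(x)=U_1^{x_1}\Lambda_1\,U_2^{x_2}\Lambda_2\cdots U_T^{x_T}\Lambda_T\,e_0\in\R^D .
\end{equation}
Here $e_0$ is a basis vector, $\Lambda_t$ is a diagonal decay matrix, and the bit $x_t$ decides whether the gate $U_t$ is applied.

\paragraph{Problem formulation.}
We consider three questions:
\begin{itemize}
\item Can an inverse-polynomial margin be reached in dimension nearly linear in $k$ and independent of $n$?
\item How close is the packing bound to $d(n,k,\gamma)$ at intermediate margins?
\item How does the head dimension needed for sparse attention depend on precision?
\end{itemize}

\section{Main Results}

We state the trade-off first and then describe the encoder behind it. All proofs are in the appendix.

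\begin{theorem}[Dimension--margin trade-off]\label{thm:main}
Let $k\ge2$, $n\ge2k$ and $0<\gamma\le1/(4\sqrt k)$. Then
\[
\frac13\Bigl(k+\frac{k\log(n/k)}{\log(1/\gamma)}\Bigr)\ \le\ d(n,k,\gamma)\ \le\ C\Bigl(k\log^4k+\frac{k\log(n/k)}{\log(1/\gamma)}\,\log^8k\Bigr).
\]
The upper bound is attained by a level embedding. In particular, $d(n,k,1/n)\le Ck\log^8k$ for all $n\ge4k$.
\end{theorem}

\begin{remark}[Range of the theorem]
No dimension allows a margin above $2/\sqrt k$ \cite{wang}, so the theorem covers all feasible margins up to a constant factor. The lower bound combines those of \cite{weller,wang}, and the upper bound is the new statement. Appending two coordinates puts all items and queries on the unit sphere without changing any score, so the result also holds for cosine similarity.
\end{remark}

\subsection*{Construction of the encoder}

An encoder for $k$ also serves all smaller values. We therefore assume in this construction that $k$ exceeds a large absolute constant.

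\paragraph{Budgets.}
Set
\[
\delta=\frac1\ell,\qquad\theta=\frac1{40\ell},\qquad u=\frac2\theta,\qquad C_1=10C_0,\qquad B=\Bigl\lceil\frac{3(2+C_1\ell)}{\theta^2}\Bigr\rceil .
\]
Let $A_0=0$ and $A_i=\lceil B(1+\theta)^{i-1}\rceil$ for $i\ge1$. This sequence is strictly increasing because $B\theta\ge1$. For $w\in[k]$, let $b(w)$ be the least $A_i$ with $A_i\ge Bw^{1+\delta}$, and let $b(0)=0$. Then
\begin{equation}\label{eq:budget}
Bw^{1+\delta}\le b(w)\le(1+2\theta)Bw^{1+\delta}.
\end{equation}
Define $I$ and $A$ by $A=A_I=b(k)$. Since $k^\delta\le2$, we have $I=O(\ell^2)$ and $2k\le A\le3Bk\le k^2$.

\paragraph{Coordinates.}
There are two base coordinates, $0$ and $1$, followed by $A$ \emph{units} of $u$ coordinates each. Thus
\[
D=2+uA=O(k\ell^4).
\]
Each unit has two \emph{curvature coordinates} and $u-2$ \emph{mixing coordinates}. Coordinates are also grouped into \emph{blocks}. Block $-1$ is $\{0\}$, block $0$ is $\{1\}$, and block $i\in[I]$ consists of the units $A_{i-1}+1,\dots,A_i$. We write $\blk(p)$ for the block of $p$.

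Let $L(0)=\{0\}$. For $w\ge1$, let $L(w)$ consist of the base coordinates and the first $b(w)$ units. Every $L(w)$ is a union of initial blocks. A matrix is \emph{raising} if its $(p,q)$ entry vanishes unless $\blk(p)>\blk(q)$.

\paragraph{Decay.}
Set
\[
\zeta=D^{-10/\theta},\qquad\eps=\frac{\zeta}{75k},\qquad K=\frac{1375}{\eps},\qquad\eta=\eps^3 .
\]
Then $\log(1/\eta)=O(\ell^2)$, and
\begin{equation}\label{eq:small}
20\eta K\le\eps,\qquad80k\eta\le\eps,\qquad50k^2\eta<1,\qquad \eps\le\tfrac1{100}.
\end{equation}
Let $\Lambda_t$ be diagonal with entries $\eta^{\chi_t(p)}$, where
\[
\chi_t(p)=\begin{cases}1+a&\text{if $A$ divides $t$ and $p$ lies in unit $a$},\\ 1+\blk(p)&\text{otherwise}.\end{cases}
\]
For every $t$, the exponent $\chi_t$ is nondecreasing in $p$, constant on units, and increases by at least one from each block to the next. The \emph{epoch} of a time $t$ is $\lceil t/A\rceil$. Different units of one block decay at different rates only at the last time of an epoch.

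\paragraph{Gates.}
The gate $U_t$ fixes coordinate $0$ and acts on the others by
\[
(U_tz)(p)=z(p)+\begin{cases}
z(0)&p=1,\\[2pt]
\varphi_t(p)\,\bigl(z(0)+2z(1)\bigr)&p\text{ a curvature coordinate},\\[2pt]
\dfrac1{2D}\displaystyle\sum_{\blk(q)<\blk(p)}G_t(p,q)\,z(q)&p\text{ a mixing coordinate}.
\end{cases}
\]
For the first curvature coordinate of each unit, $\varphi_t(p)=1$. For the second, $\varphi_t(p)$ is a uniform random sign. Each $G_t(p,q)$ is uniform on $[-1,1]$. These variables are independent for $t\in[A]$, and we set $U_{t+A}=U_t$.

\begin{lemma}[Basic estimates]\label{lem:basic}
The following hold for every choice of the random variables.
\begin{enumerate}
\item[(i)] For $\sigma=\pm1$, the matrix $U_t^\sigma-\Id$ is raising and $\|U_t^\sigma\|\le4$. At a curvature coordinate $p$,
\begin{equation}\label{eq:curv}
(U_t^\sigma z)(p)=z(p)+\varphi_t(p)\bigl(z(0)+2\sigma z(1)\bigr).
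\end{equation}
\item[(ii)] If $N$ is raising, then $\|\Lambda_tN\Lambda_t^{-1}\|\le\eta\|N\|$.
\item[(iii)] If $\|y\|\le K\|y|_{L(w)}\|$ and $z=\Lambda_ty$, then $\|z|_{L(w)}\|=\|z\|$ and $\|z-z|_{L(w)}\|\le\eta K\|z\|$.
\item[(iv)] Every vector $U_t^{x_t}\Lambda_t\cdots U_T^{x_T}\Lambda_Te_0$ has coordinate $0$ equal to one and norm at most $4$.
\end{enumerate}
\end{lemma}

\paragraph{From curvature to the absence of cancellation.}
In \eqref{eq:curv}, the coefficient of $z(0)$ does not depend on $\sigma$. This is the identity $(x\pm1)^2=x^2\pm2x+1$, and it makes positive mass on either side of a path in the binary tree contribute with the same sign. Subtrees that contain negative mass have no such sign. They are handled by the mixing coordinates, through a count of equations and unknowns.

For this count, a \emph{system} consists of
\begin{itemize}
\item sources $j\in[r]$, each with a time $\tau_j\in[A]$, a sign $\sigma_j$, and a set $L_j\in\{L(1),\dots,L(k)\}$;
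\item groups $g\in[m]$, each with a nonempty set $R_g$ of sources whose times are distinct, and a set $\Pi_g$ of mixing coordinates. The sets $\Pi_g$ are disjoint from each other and from every $L_j$.
\end{itemize}
It has $Q=\sum_g|\Pi_g|$ equations and $N=\sum_j|L_j|+\sum_g|R_g|$ unknowns. It is \emph{overdetermined} if $Q\ge1$ and $N\le(1-\theta)Q$. A \emph{solution} consists of vectors $z_j$ supported on $L_j$ with $\|z_j\|=1$, and numbers $\beta_{gj}\in[0,1]$ for $j\in R_g$, such that every $g$ satisfies
\begin{equation}\label{eq:sol}
\max_{j\in R_g}\beta_{gj}\ge\frac1{5k},\qquad\Bigl|\sum_{j\in R_g}\beta_{gj}\,(U_{\tau_j}^{\sigma_j}z_j)(p)\Bigr|\le\zeta\quad\text{for all }p\in\Pi_g .
\end{equation}

\begin{lemma}[Random gates are generic]\label{lem:generic}
With probability at least $1/2$, both of the following hold.
\begin{enumerate}
\item[(G1)] Let $s\in[k]$, and take any $m\ge C_1s\ell$ consecutive units. The $m\times A$ matrix formed by their random signs $\varphi_t(p)$, $t\in[A]$, satisfies \eqref{eq:nsp} for all $\xi$ and all $|S|\le s$.
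\item[(G2)] No overdetermined system has a solution.
\end{enumerate}
\end{lemma}

From now on we fix gates with these two properties. Neither property involves the length $T$.

\subsection*{Separation along a heavy path}

Fix integers $0\le t_0<t'$. For $t_0<t\le t'$, define the accumulated decay
\[
\lambda_p(t)=\prod_{t_0<s<t}\eta^{\chi_s(p)} .
\]
The next lemma concerns a path from depth $t_0$ to depth $t'$. A subtree with $w_t$ negative leaves branches off at depth $t$, and its contribution has size $\mu_t$ and direction $\hat z_t$.

\begin{lemma}[Some coordinate avoids cancellation]\label{lem:path}
For $t_0<t\le t'$, let $\sigma_t=\pm1$, let $\mu_t\ge0$ be not all zero, and let $w_t\ge0$ be integers. Let $\hat z_t$ be supported on $L(w_t)$ with $\|\hat z_t\|=1$, and let $\hat z_t=e_0$ whenever $w_t=0$. Suppose that $w\in[k]$ and the integer $w'$ satisfy one of the following:
\begin{enumerate}
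\item[(a)] $w=1$, $w'=0$, and all $w_t=0$;
\item[(b)] $w=w'+\sum_tw_t$, \ $3w/8\le w'\le3w/4$, and all $w_t\le w'$.
\end{enumerate}
Then some coordinate $p\in L(w)\setminus L(w')$ satisfies
\[
\Bigl|\sum_t\lambda_p(t)\mu_t\,(U_t^{\sigma_t}\hat z_t)(p)\Bigr|\ge2\eps\sum_t\lambda_p(t)\mu_t .
\]
\end{lemma}

\begin{theorem}[A well-conditioned gated encoder]\label{thm:encoder}
For all $k\ge2$ and $T\ge1$ there is a map $F:\{0,1\}^T\to\R^D$ of the form \eqref{eq:F}, with $D\le Ck\ell^4$ and $\|F(x)\|\le4$, such that
\[
\Bigl\|\sum_x\nu(x)F(x)\Bigr\|\ge2^{-CT\ell^4}\,\|\nu\|
\]
for every real vector $\nu$ with at most $k$ negative entries.
\end{theorem}

\paragraph{Interpretation.}
The moment curve also has the form \eqref{eq:F}. Its gate translates polynomials, and its decay multiplies the $a$-th moment by $2^{-a}$. There is a gap between every two consecutive coordinates at every step, which causes the margin $n^{-\Theta(k)}$. Our encoder has only $O(\log^2k)$ gaps at a typical step. It separates all units once per epoch, and this costs only one more gap per step on average. The epochs make the dimension independent of $T$.

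\paragraph{From one margin to all margins.}
Hashing shortens the strings that the encoder reads, at the price of using several copies of it.

\begin{lemma}[Exchanging dimension for margin]\label{lem:hash}
There is an absolute constant $C_2\ge1$ such that, for all $n\ge2k$ and all integers $r\ge1$, there is a level top-$k$ embedding of dimension at most $Crk\ell^4$ whose margin $\gamma$ satisfies
\[
\log(1/\gamma)\le C_2\,\ell^4\Bigl(\ell+\frac{\log n}{r}\Bigr).
\]
\end{lemma}

\paragraph{From retrieval to attention.}
A \emph{$P$-bit number} is a multiple of $2^{-\lfloor P/2\rfloor}$ of absolute value less than $2^{\lceil P/2\rceil-1}$. We say that $n$ keys in $\R^d$ \emph{average over $k$-sets with error $\rho$} if, for every $S$ with $1\le|S|\le k$, some query has softmax weights within $\ell_1$-distance $\rho$ of the uniform distribution on $S$. These are the attention weights required by the sparse averaging task of \cite{sanford}.

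\begin{corollary}[Head dimension at a given precision]\label{cor:att}
Let $n\ge2k$, $0<\rho\le1/(2k)$ and $P\ge C\log(k\log(n)/\rho)$. Let $d$ be the least dimension in which keys and queries with $P$-bit entries can average over $k$-sets with error $\rho$. Then
\[
\frac12\Bigl(k+\frac{k\log(n/k)}P\Bigr)\le d\le C\Bigl(k+\frac{k\log(n/k)}P\Bigr)\log^8k .
\]
In particular, for inverse-polynomial error, $O(\log n)$ bits and head dimension $O(k\log^8k)$ suffice at every context length $n$.
\end{corollary}

\section{Conclusion}

The dimension needed for top-$k$ selection at margin $\gamma$ is $k+k\log(n/k)/\log(1/\gamma)$, up to a polylogarithmic factor in $k$. The same law governs sparse attention, with the number of bits in place of $\log(1/\gamma)$.

The result is an asymptotic statement about capacity. Its constants are large, and it does not say that training finds these embeddings. We also do not know whether the polylogarithmic factor can be removed, that is, whether $O(k)$ dimensions already allow an inverse-polynomial margin.

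\begin{thebibliography}{99}
\bibitem{assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111:429--448, 1983.
\bibitem{bangachev} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? Preprint, 2026.
\bibitem{berinde} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton Conference}, 2008.
\bibitem{dt} D.~L. Donoho and J.~Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{PNAS}, 102:9446--9451, 2005.
\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{gale} D.~Gale. Neighborly and cyclic polytopes. In \emph{Proc. Sympos. Pure Math.}, volume 7, pages 225--232, 1963.
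\bibitem{kw} G.~Kalai and A.~Wigderson. Neighborly embedded manifolds. \emph{Discrete Comput. Geom.}, 40:319--324, 2008.
\bibitem{karpukhin} V.~Karpukhin et al. Dense passage retrieval for open-domain question answering. In \emph{EMNLP}, 2020.
\bibitem{kh} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{sanford} C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. In \emph{NeurIPS}, 2023.
\bibitem{st} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.}, 26:362--391, 1983.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.
\bibitem{wang} Z.~Wang, H.~Yin, L.~Liu, H.~Tong, Y.~Song, G.~Wong, and S.~See. $\R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.
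\bibitem{weller} O.~Weller, M.~Boratko, I.~Naim, and J.~Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
\end{thebibliography}

\newpage
\appendix
\section{Appendix}
\subsection{Proofs of Main Results}

\subsubsection*{A.1.1 Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(i) The matrices $\Id+N$ with $N$ raising form a group, and $U_t$ belongs to it. The absolute row sums of $U_t$ are at most $4$, and \eqref{eq:curv} for $\sigma=1$ is the definition. Let $y=U_t^{-1}z$. Then $y(0)=z(0)$ and $y(1)=z(1)-z(0)$. At a curvature coordinate,
\[
y(p)=z(p)-\varphi_t(p)\bigl(y(0)+2y(1)\bigr)=z(p)+\varphi_t(p)\bigl(z(0)-2z(1)\bigr).
\]
All these coordinates are at most $4\|z\|$ in absolute value. At a mixing coordinate, $|y(p)|\le\|z\|+\|y\|/2$. Hence $\|y\|\le4\|z\|$.

(ii) Each nonzero entry is multiplied by $\eta^{\chi_t(p)-\chi_t(q)}\le\eta$.

(iii) Choose $q\in L(w)$ with $|y(q)|\ge\|y\|/K$. For $p\notin L(w)$ we have $\chi_t(p)\ge\chi_t(q)+1$, so $|z(p)|\le\eta K|z(q)|$. Both claims follow because $\eta K<1$.

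(iv) Suppose that $y(0)=1$ and $\|y\|\le4$. Then $\Lambda_ty$ has coordinate $0$ equal to one and norm one. Part (i) and backward induction on $t$ give the claim.
\end{proof}

\subsubsection*{A.1.2 Proof of Lemma~\ref{lem:generic}}

\begin{proof}
\textbf{Property (G1).}
There are at most $kA^2\le k^5$ choices of $s$ and of the interval of units. Apply Fact~\ref{fact:signs} to each, with $N=A$ and $\rho=1/(4k^5)$. It requires at most $C_0(2s\ell+3+5\ell)\le C_1s\ell$ rows. So (G1) fails with probability at most $1/4$.

\medskip\noindent\textbf{Discretization for (G2).}
Fix an overdetermined system. Note that $r,m\le N\le Q\le D$. Given a solution, round each coordinate of each $z_j$, and each $\beta_{gj}$, away from zero to a multiple of $\zeta/D$. Since $D/\zeta$ is an integer, this preserves the supports, the equalities $\|z_j\|=1$, the range of the $\beta_{gj}$, and the first condition in \eqref{eq:sol}. By Lemma~\ref{lem:basic}(i), each sum in \eqref{eq:sol} changes by at most $8r\zeta/D\le8\zeta$. So one of at most $(3D/\zeta)^N$ fixed grid points satisfies \eqref{eq:sol} with $9\zeta$ in place of $\zeta$.

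\medskip\noindent\textbf{One grid point.}
Fix the grid point and condition on the signs $\varphi$. Reveal the rows $(G_\tau(p,\cdot))_{\tau\in[A]}$ in increasing order of $p$. The equation at $p$ depends only on rows revealed up to and including step $p$.

Let $p\in\Pi_g$, and choose $j\in R_g$ with $\beta_{gj}\ge1/(5k)$. Let $\Omega$ be the union of the blocks below $\blk(p)$, so that $L_j\subset\Omega$. Put
\[
z^*=z_j\quad\text{if }\sigma_j=1,\qquad z^*=(U_{\tau_j}^{-1}z_j)|_\Omega\quad\text{if }\sigma_j=-1 .
\]
This vector depends only on earlier rows. We have $\|z^*\|\ge1/4$, because in the second case $z_j=(U_{\tau_j}z^*)|_\Omega$. In both cases,
\[
(U_{\tau_j}^{\sigma_j}z_j)(p)=\frac{\sigma_j}{2D}\sum_{q\in\Omega}G_{\tau_j}(p,q)\,z^*(q).
\]
The other sources in $R_g$ have other times, so their terms do not involve this row. The sum in \eqref{eq:sol} is therefore an affine function of some entry $G_{\tau_j}(p,q)$, with slope at least $1/(40kD)\ge1/(40D^2)$ in absolute value. Conditionally on the earlier rows, it lies in $[-9\zeta,9\zeta]$ with probability at most $360D^2\zeta$. Thus the system has a solution with probability at most
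\[
(3D/\zeta)^N(360D^2\zeta)^Q\le(1080D^3\zeta^\theta)^Q=(1080D^{-7})^Q .
\]

\medskip\noindent\textbf{Union bound.}
Fix $Q$. There are at most $Q^2\le4^Q$ choices of $(r,m)$ and at most $(2D^2)^Q$ choices of the sources. The pairs $(g,j)$ with $j\in R_g$ can be chosen in at most $D^{2Q}$ ways, and so can the pairs $(g,p)$ with $p\in\Pi_g$. This gives at most $(8D^6)^Q$ systems. So (G2) fails with probability at most $\sum_{Q\ge1}(8640/D)^Q$, which is below $1/4$ for large $k$.
\end{proof}

\subsubsection*{A.1.3 Proof of Lemma~\ref{lem:path}}

\begin{proof}
Let $J=\{b(w')+1,\dots,b(w)\}$, viewed as a set of units. Since $\lambda_p$ is constant on a unit $a$, we also write $\lambda_a$. Define a probability vector on times by
\[
\alpha_a(t)=\frac{\lambda_a(t)\mu_t}{\sum_s\lambda_a(s)\mu_s}.
\]
Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
\Bigl|\sum_t\alpha_a(t)\,(U_t^{\sigma_t}\hat z_t)(p)\Bigr|<2\eps\qquad\text{for all $a\in J$ and all $p$ in unit $a$.}
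\end{equation}
Let $R=\{t:w_t\ge1\}$, so that $|R|\le w\le k$. Every $\hat z_t$ vanishes on the units in $J$. At a curvature coordinate of such a unit, \eqref{eq:curv} gives
\begin{equation}\label{eq:kappa}
(U_t^{\sigma_t}\hat z_t)(p)=\varphi_t(p)\kappa_t,\qquad\kappa_t:=\hat z_t(0)+2\sigma_t\hat z_t(1).
\end{equation}
Here $|\kappa_t|\le3$ for all $t$, and $\kappa_t=1$ for $t\notin R$.

\medskip\noindent\textbf{Step 1: Every unit gives substantial weight to $R$.}
Apply \eqref{eq:contra} to the curvature coordinate with $\varphi_t(p)=1$. This gives $1-4\alpha_a(R)<2\eps$, so $\alpha_a(R)\ge1/5$. In case (a), $R$ is empty and $J$ is not, which is already a contradiction. From now on we assume case (b).

For each $a\in J$, choose $t(a)\in R$ with $\alpha_a(t(a))\ge1/(5k)$. Partition $J$ into \emph{groups} according to the block of $a$ and the epoch of $t(a)$.

\medskip\noindent\textbf{Step 2: Within a group, only one epoch matters.}
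Let $t<\tilde t$. The definition of $\chi$ has two consequences. If $t$ and $\tilde t$ lie in the same epoch, then $\lambda_a(\tilde t)/\lambda_a(t)$ depends on $a$ only through its block. If they lie in different epochs, then $[t,\tilde t)$ contains a multiple of $A$, so
\begin{equation}\label{eq:epoch}
\frac{\lambda_{\tilde a}(\tilde t)}{\lambda_{\tilde a}(t)}\le\eta\,\frac{\lambda_a(\tilde t)}{\lambda_a(t)}\qquad\text{whenever }a<\tilde a .
\end{equation}

Fix a group $g$. Let $E$ be the set of times in $(t_0,t']$ that belong to its epoch, and let $a_-$ and $a_+$ be its smallest and largest units. Call a unit $a$ \emph{interior} if $a_-<a<a_+$. If $a$ is interior and $t$ is later than $E$, then \eqref{eq:epoch} gives
\[
\alpha_a(t)\le\frac{\alpha_a(t)}{\alpha_a(t(a_-))}\le\eta\,\frac{\alpha_{a_-}(t)}{\alpha_{a_-}(t(a_-))}\le5k\eta\,\alpha_{a_-}(t).
\]
If $t$ is earlier than $E$, the same argument with $a_+$ gives $\alpha_a(t)\le5k\eta\,\alpha_{a_+}(t)$. Hence $\alpha_a(E)\ge1-10k\eta$. Since $10k\eta<1/(5k)$, it follows that $t(a)\in E$. So every interior unit belongs to $g$.

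All units of $g$ lie in one block. They therefore induce the same conditional distribution
\[
\beta_g(t)=\alpha_a(t)/\alpha_a(E),\qquad t\in E .
\]
For interior $a$ we have $\|\alpha_a-\beta_g\|_1\le20k\eta$. By \eqref{eq:contra} and \eqref{eq:small}, every coordinate $p$ of an interior unit satisfies
\begin{equation}\label{eq:three}
\Bigl|\sum_{t\in E}\beta_g(t)\,(U_t^{\sigma_t}\hat z_t)(p)\Bigr|\le2\eps+80k\eta\le3\eps .
\end{equation}

\medskip\noindent\textbf{Step 3: Curvature removes the times outside $R$.}
Let $R_g=R\cap E$, which is nonempty. Call $g$ \emph{large} if it has at least $C_1|R_g|\ell$ interior units, and suppose that it is. Define $\xi(t)=\beta_g(t)\kappa_t$ for $t\in E$. Times in $E$ are distinct modulo $A$, so we may regard $\xi$ as a vector in $\R^A$, padded with zeros.

Let $\Phi$ be the sign matrix of the interior units. By \eqref{eq:kappa} and \eqref{eq:three}, we have $|\sum_t\xi(t)|\le3\eps$ and $\|\Phi\xi\|\le3\eps$. Outside $R_g$, the vector $\xi$ equals $\beta_g$ and is nonnegative. Property (G1) now gives
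\[
\beta_g(E\setminus R_g)\le3\eps+\|\xi|_{R_g}\|_1\le3\eps+\tfrac12\beta_g(E\setminus R_g)+6\sqrt k\,\eps .
\]
Thus $\beta_g(E\setminus R_g)\le18k\eps$. Removing these times from \eqref{eq:three} yields
\[
\Bigl|\sum_{t\in R_g}\beta_g(t)\,(U_t^{\sigma_t}\hat z_t)(p)\Bigr|\le3\eps+72k\eps\le\zeta
\]
for every coordinate $p$ of an interior unit. Moreover, $\beta_g(t(a))\ge\alpha_a(t(a))\ge1/(5k)$ for $a\in g$.

We have found a solution of a system. Its sources are the times $t\in R$, with residues modulo $A$ as their times, signs $\sigma_t$ and sets $L(w_t)$. Its groups are the large groups, and $\Pi_g$ consists of the mixing coordinates of the interior units of $g$. It remains to show that this system is overdetermined.

\medskip\noindent\textbf{Step 4: Counting equations and unknowns.}
Put $X=Bw^{1+\delta}$ and $Y=\sum_{t\in R}b(w_t)$. The numbers $w'$ and $w_t$ are at most $3w/4$ and sum to $w$. By convexity, $(3/4)^\delta\le1-\delta/4=1-10\theta$. So \eqref{eq:budget} gives
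\begin{equation}\label{eq:slack}
b(w')+Y\le(1+2\theta)(3/4)^\delta X\le(1-8\theta)X .
\end{equation}
In particular, $|J|\ge Y+8\theta X>0$.

Write $b(w)=A_i$ and $b(w')=A_{i'}$, where $i>i'\ge1$. Then
\[
B(1+\theta)^{i-2}\le A_{i-1}<Bw^{1+\delta},\qquad B(w')^{1+\delta}\le A_{i'}\le B(1+\theta)^{i'} .
\]
Hence $(1+\theta)^{i-i'-2}<(8/3)^2<8$, and $J$ consists of $i-i'\le3/\theta$ blocks. Each time in $R$ belongs to $R_g$ for at most one group in each block. Summing over all groups, large or not, gives
\[
\sum_g|R_g|\le3w/\theta .
\]

Let $H$ be the number of interior units of large groups. Each group has at most $(2+C_1\ell)|R_g|$ units that are not counted by $H$. By the choice of $B$, their total is at most $\theta Bw\le\theta X$. Therefore
\[
Y+7\theta X\le H\le b(w)\le2X .
\]
The system has $Q=(u-2)H=(1-\theta)uH\ge1$ equations. Since $\theta B\ge6/\theta$, its number of unknowns satisfies
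\[
N\le uY+2w+3w/\theta\le uY+\theta X .
\]
It follows that
\[
Q-N\ge u(H-Y)-\theta uH-\theta X\ge(7-2-1)\,\theta uX\ge\theta Q .
\]
The system is overdetermined, which contradicts (G2).
\end{proof}

\subsubsection*{A.1.4 Proof of Theorem~\ref{thm:encoder}}

\begin{proof}
The bounds on $D$ and $\|F(x)\|$ have been shown. View $\{0,1\}^T$ as the leaves of a binary tree. The \emph{weight} of a node is the number of leaves below it at which $\nu$ is negative. For a node $v$ at depth $t_0$, define
\[
y_v=\sum_{x\text{ below }v}\nu(x)\,U_{t_0+1}^{x_{t_0+1}}\Lambda_{t_0+1}\cdots U_T^{x_T}\Lambda_T\,e_0 .
\]
Put $\omega_s=\eta^{1+\max_p\chi_s(p)}$. We prove by induction from the leaves that every node $v$, of depth $t_0$ and weight $w$, satisfies
\begin{align}
\|y_v\|&\le K\|y_v|_{L(w)}\|,\label{eq:I1}\\
\|y_v\|&\ge\Bigl(\prod_{s=t_0+1}^T\omega_s\Bigr)\max_{x\text{ below }v}|\nu(x)| .\label{eq:I2}
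\end{align}
If $v$ is a leaf, then $y_v=\nu(v)e_0$ and both claims hold, even with $L(0)$ in \eqref{eq:I1}. If $w=0$, then Lemma~\ref{lem:basic}(iv) shows that $y_v(0)=\sum_{x\text{ below }v}\nu(x)\ge0$ and $\|y_v\|\le4y_v(0)$. Both claims hold again. Now let $v$ be an internal node with $w\ge1$.

\medskip\noindent\textbf{Step 1: Choose a path.}
Starting at $v_{t_0}=v$, repeatedly move to a child of largest weight. Let $v_t$ be the node reached at depth $t$, let $c_t$ be its last bit, and let $\bar v_t$ be its sibling, of weight $w_t$.

If $w=1$, stop at the leaf, at depth $t'=T$, and put $w'=0$. This is case (a) of Lemma~\ref{lem:path}. If $w\ge2$, stop at the first node $v_{t'}$ whose weight $w'$ is at most $3w/4$. Its parent has weight above $3w/4$, so $w'>3w/8$. We have $w_{t'}\le w'$ by the choice of the child, and $w_t<w/4$ for $t<t'$. This is case (b). In both cases, \eqref{eq:I1} holds at $v_{t'}$ with the set $L(w')$.

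Put
\[
z_t=\Lambda_ty_{\bar v_t},\qquad\mu_t=\|z_t\|,\qquad z'=\Lambda_{t'}y_{v_{t'}},\qquad\mu'=\|z'\| .
\]
Let $\hat z_t=z_t|_{L(w_t)}/\mu_t$, or $\hat z_t=e_0$ if $\mu_t=0$. The induction hypothesis and Lemma~\ref{lem:basic}(iii) give
\[
\|\hat z_t\|=1,\qquad\|z_t-\mu_t\hat z_t\|\le\eta K\mu_t,\qquad\|z'-z'|_{L(w')}\|\le\eta K\mu' .
\]
If $w_t=0$, then $z_t(0)\ge0$, so $\hat z_t=e_0$.

\medskip\noindent\textbf{Step 2: Center the coordinates on the path.}
Define $V_{t'}=\Id$ and
\[
V_{t-1}=\Lambda_tV_t\Lambda_t^{-1}U_t^{-c_t}.
\]
Every $V_t-\Id$ is raising. If $\|V_t^{\pm1}\|\le5$, then $\|\Lambda_tV_t^{\pm1}\Lambda_t^{-1}-\Id\|\le6\eta$ by Lemma~\ref{lem:basic}(ii), so $\|V_{t-1}^{\pm1}\|\le4(1+6\eta)\le5$. These bounds therefore hold along the whole path.

The definition of $y_v$ gives $y_{v_{t-1}}=U_t^{c_t}\Lambda_ty_{v_t}+U_t^{1-c_t}z_t$. With $\sigma_t=1-2c_t$, this becomes
\[
V_{t-1}y_{v_{t-1}}=\Lambda_tV_ty_{v_t}+(\Lambda_tV_t\Lambda_t^{-1})\,U_t^{\sigma_t}z_t .
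\]
The last term differs from $\mu_tU_t^{\sigma_t}\hat z_t$ by at most $(24\eta+4\eta K)\mu_t\le10\eta K\mu_t$ in norm. Let $\tilde y=V_{t_0}y_v$ and $M_p=\sum_t\lambda_p(t)\mu_t$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\Bigl|\tilde y(p)-\lambda_p(t')z'(p)-\sum_t\lambda_p(t)\mu_t\,(U_t^{\sigma_t}\hat z_t)(p)\Bigr|\le10\eta KM_p .
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
|\tilde y(p)-\lambda_p(t')z'(p)|\le5M_p .
\end{equation}

\medskip\noindent\textbf{Step 3: Find a large coordinate in $L(w)$.}
Let $p^*$ be the last coordinate of $L(w)$, and put $Z=\lambda_{p^*}(t')\mu'+M_{p^*}$. We claim that
\begin{equation}\label{eq:low}
\|\tilde y|_{L(w)}\|\ge\eps Z/11 .
\end{equation}
Recall that $\lambda_p(t)$ is nonincreasing in $p$. Choose $q\in L(w')$ with $|z'(q)|=\mu'$.

Suppose first that $\lambda_q(t')\mu'\ge10M_q$. Then \eqref{eq:crude} gives
\[
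|\tilde y(q)|\ge\tfrac12\lambda_q(t')\mu'\ge\tfrac13\bigl(\lambda_q(t')\mu'+M_q\bigr)\ge Z/3 .
\]

Suppose instead that $\lambda_q(t')\mu'<10M_q$. Then the $\mu_t$ are not all zero. For $t\le t'$, the ratio $\lambda_p(t)/\lambda_p(t')$ is nondecreasing in $p$. Hence $\lambda_p(t')\mu'\le10M_p$ for every $p\ge q$. This gives $Z\le11M_{p^*}$, and also $|\lambda_p(t')z'(p)|\le10\eta KM_p$ for $p\notin L(w')$. Take the coordinate $p$ supplied by Lemma~\ref{lem:path}. By \eqref{eq:unroll} and \eqref{eq:small},
\[
|\tilde y(p)|\ge(2\eps-20\eta K)M_p\ge\eps M_{p^*}\ge\eps Z/11 .
\]
This proves \eqref{eq:low}.

\medskip\noindent\textbf{Step 4: Close the induction.}
For $p\notin L(w)$, \eqref{eq:crude} gives $|\tilde y(p)|\le5Z$. Together with \eqref{eq:low}, this yields $\|\tilde y\|\le(55/\eps)\|\tilde y|_{L(w)}\|$. Since $V_{t_0}-\Id$ is raising, $\tilde y|_{L(w)}$ depends only on $y_v|_{L(w)}$, and its norm is at most $5\|y_v|_{L(w)}\|$. Therefore
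\[
\|y_v\|\le5\|\tilde y\|\le\frac{1375}\eps\,\|y_v|_{L(w)}\|,
\]
which is \eqref{eq:I1}.

Also $\|y_v\|\ge\|\tilde y\|/5\ge\eps Z/55\ge\eta Z$. By the definition of $Z$, for $t_0<t\le t'$,
\[
\|y_v\|\ge\eta\,\lambda_{p^*}(t)\mu_t\ge\Bigl(\prod_{s=t_0+1}^t\omega_s\Bigr)\|y_{\bar v_t}\| .
\]
The same bound holds with $t=t'$ and $v_{t'}$ in place of $\bar v_t$. Every leaf below $v$ lies below one of these nodes, so the induction hypothesis gives \eqref{eq:I2}.

\medskip\noindent\textbf{Step 5: Evaluate at the root.}
At most $T/A$ times in $[T]$ are multiples of $A$. Hence
\[
\sum_{s=1}^T\bigl(1+\max_p\chi_s(p)\bigr)\le T(I+2)+\frac TA\cdot A=T(I+3).
\]
At the root, \eqref{eq:I2} gives $\|\sum_x\nu(x)F(x)\|\ge\eta^{T(I+3)}\|\nu\|$. Both $I$ and $\log(1/\eta)$ are $O(\ell^2)$, which proves the theorem.
\end{proof}

\subsubsection*{A.1.5 Proof of Lemma~\ref{lem:hash}}

\begin{proof}
Let $T=\lceil\log(512k)+8\log(2n)/r\rceil$, and let $h_1,\dots,h_r:[n]\to\{0,1\}^T$ be independent uniformly random maps. Fix a set of $s\le2k$ items and reveal its $rs$ hash values one at a time. Each value repeats an earlier value of the same map with conditional probability at most $2k2^{-T}$. So the probability that some set of size $s$ has more than $rs/8$ repeats is at most
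\[
n^s\,2^{rs}\,(2k2^{-T})^{rs/8}\le2^{-s}.
\]
The sum over $1\le s\le2k$ is less than one. We may therefore fix maps that satisfy the hypothesis of Fact~\ref{fact:exp}.

Take $F$ from Theorem~\ref{thm:encoder} and define
\[
\vv_i=\frac1{4\sqrt{rD}}\bigl(F(h_1(i)),\dots,F(h_r(i))\bigr)\in\R^{rD}.
\]
These vectors lie in the Euclidean unit ball. Let $\nu$ be admissible for $S$. Fact~\ref{fact:exp} gives $\sum_j\|h_j\nu\|_1\ge r/4$, so $\sum_j\|h_j\nu\|_1^2\ge r/16$. Each $h_j\nu$ is nonnegative outside $h_j(S)$, so it has at most $k$ negative entries. It also satisfies $\|h_j\nu\|\ge2^{-T}\|h_j\nu\|_1$. Applying Theorem~\ref{thm:encoder} to each component, we obtain
\[
\Bigl\|\sum_i\nu(i)\vv_i\Bigr\|_2\ge\frac{2^{-CT\ell^4}\,2^{-T}}{16\sqrt D}.
\]
Since $T=O(\ell+\log(n)/r)$ and $\log D=O(\ell)$, the lemma follows from \eqref{eq:dual}.
\end{proof}

\subsubsection*{A.1.6 Proof of Theorem~\ref{thm:main}}

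\begin{proof}
\textbf{Upper bound for small margins.}
Suppose that $\log(1/\gamma)\ge2C_2\ell^5$. Apply Lemma~\ref{lem:hash} with
\[
r=\Bigl\lceil\frac{2C_2\ell^4\log n}{\log(1/\gamma)}\Bigr\rceil\le2+\frac{2C_2\ell^4\log(n/k)}{\log(1/\gamma)} .
\]
The margin is at least $\gamma$, and the dimension $Crk\ell^4$ satisfies the stated bound.

\medskip\noindent\textbf{Upper bound for large margins.}
Suppose that $\log(1/\gamma)<2C_2\ell^5$. Here the known dimension $O(k\log(n/k))$ of \cite{bangachev} is enough. We include a proof that gives level queries. By Fact~\ref{fact:signs}, there is an $m\times n$ sign matrix $\Phi$ with $m\le Ck\log(n/k)$ that satisfies \eqref{eq:nsp} for $s=k$. Let the $\vv_i$ be the columns of $\Phi/\sqrt m$. Every admissible $\nu$ satisfies
\[
1\le\tfrac12+2\sqrt k\,\Bigl\|\sum_i\nu(i)\vv_i\Bigr\|_2 ,
\]
so \eqref{eq:dual} holds with margin $1/(4\sqrt k)\ge\gamma$. In the present range, $m\le Ck\ell^5\log(n/k)/\log(1/\gamma)$.

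\medskip\noindent\textbf{Lower bound.}
We recall the arguments of \cite{weller,wang}. If $d\le2k-2$, then Radon's theorem splits $d+2$ of the items into two nonempty sets whose convex hulls meet. The smaller set has at most $k$ items and cannot be selected. Hence $d\ge2k-1\ge k$.

For distinct sets $S,S'$ of size $k$, choose $i\in S\setminus S'$ and $j\in S'\setminus S$. Then $\langle\qq_S-\qq_{S'},\vv_i-\vv_j\rangle\ge2\gamma$, so $\|\qq_S-\qq_{S'}\|_2\ge\gamma$. Comparing volumes and using $\gamma\le1/4$ gives
\[
(n/k)^k\le\binom nk\le(1+2/\gamma)^d\le\gamma^{-2d}.
\]
Thus $2d\ge k\log(n/k)/\log(1/\gamma)$. Adding the two bounds completes the proof.
\end{proof}

\subsubsection*{A.1.7 Proof of Corollary~\ref{cor:att}}

\begin{proof}
\textbf{Upper bound.}
Apply Theorem~\ref{thm:main} with $\gamma=2^{-P/8}$. It gives a level embedding whose dimension $d$ satisfies the stated bound. If the constant in the hypothesis on $P$ is large enough, then $\gamma\le1/(4\sqrt k)$, $d\le2^{P/8}$ and $\ln(4n/\rho)\le2^{P/8}$.

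Use the keys $\vv_i$ and the queries $\Theta\qq_S$, where $\Theta=\gamma^{-1}\ln(4n/\rho)\le2^{P/4}$. The softmax weights are equal on $S$, and their total outside $S$ is at most $ne^{-\Theta\gamma}=\rho/4$. They are therefore within $\rho/2$ of the uniform distribution on $S$.

Round all entries to $P$-bit numbers. Each vector moves by at most $\sqrt d\,2^{-P/2}\le2^{-7P/16}$ in Euclidean norm. Each score then changes by at most $3\cdot2^{-3P/16}\le\rho/8$. So each weight changes by a factor between $e^{-\rho/4}$ and $e^{\rho/4}$, which adds at most $\rho/2$ to the $\ell_1$ error.

\medskip\noindent\textbf{Lower bound.}
Each weight is within $\rho/2\le1/(4k)$ of its target. Hence $S$ is exactly the set of items whose weight exceeds $1/(2k)$. It follows that the query strictly separates $S$ from the other items, so $d\ge k$ by Radon's theorem as above. It also follows that distinct sets need distinct queries. There are at most $2^{Pd}$ queries, so $Pd\ge\log\binom nk\ge k\log(n/k)$. Averaging the two bounds gives the claim.
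\end{proof}

\end{document}
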